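# Exact orders of accuracy in the regularization of quadratic minimization problems on a half-space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of a regularized solution is limited by the method used and by the information contained in the data. We separate these limitations for the minimization of $\|Au-f\|^2$ on a half-space $\langle c,u\rangle\le\beta$ of a Hilbert space, when $A$, $f$ and $c$ are known with error $\varepsilon$. Under source conditions of degree $p$ on the unconstrained solution and of degree $q+1$ on the projection of $c$ onto $\overline{R(A^*)}$, Jaćimović, Krnić and Obradović obtained by filter methods the order $\min\{\theta,1/2\}$, where $\theta=\min\{p/(p+1),q/(q+1)\}$. We prove that, when constants may depend on the problem, this order is the best possible for filter methods, while for arbitrary methods the best order is $\theta$. Uniformly over problems whose data, source elements, Lagrange multiplier and $1/\|c\|$ are bounded, the best orders are $\min\{\theta,1/3\}$ and $\min\{\theta,1/2\}$, respectively. On these classes we determine the minimax error, up to constant factors, as a function of three independent error levels.

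**Key words:** quadratic programming, regularization, lower bounds, minimax error, saturation

## 1. Introduction

An estimate of accuracy for an unstable problem becomes final when it is matched by a lower bound valid for all methods. We will obtain such bounds for the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U=\{u\in H:\langle c,u\rangle\le\beta\}. \tag{1}$$

Here $A:H\to F$ is a bounded linear operator between real infinite-dimensional Hilbert spaces, $f\in F$ and $c\ne0$. We are given $\beta$, positive error levels $\nu=(\mu,\delta,\sigma)$, and approximations satisfying

$$\|\tilde A-A\|\le\mu,\quad \|\tilde f-f\|\le\delta,\quad \|\tilde c-c\|\le\sigma. \tag{2}$$

Put $\varepsilon=\mu+\delta+\sigma$, $T=A^*A$, $\tilde T=\tilde A^*\tilde A$, and let $P$ be the orthogonal projector onto $\overline{R(A^*)}$. We seek the normal (minimal norm) solution $u_*$ of (1). The normal solution $u_\infty$ of the problem without the constraint is assumed to exist, and we impose the source conditions

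$$u_\infty=T^pv,\qquad Pc=T^sw,\qquad p,s>0. \tag{3}$$

If $s>1$, we write $q=s-1$.

*A method is an arbitrary map $M$ that assigns an element of $H$ to $(\tilde A,\tilde f,\tilde c,\beta,\nu)$. It is a filter method if each of its values $u$ satisfies*

$$u=g(\tilde T)(\tilde A^*\tilde f-\lambda\tilde c),\qquad \lambda(\langle\tilde c,u\rangle-\beta)=0, \tag{4}$$

*where the function $g$ and the number $\lambda$ may depend on all the arguments.*

For $s=q+1>1$, Jaćimović, Krnić and Obradović [3, Theorem 4.1] (see also [2]) showed that a family of filter methods has error

$$O\big(\varepsilon^{\min\{\theta,1/2\}}\big),\qquad \theta=\min\Big\{\frac p{p+1},\frac q{q+1}\Big\}.$$

We determine how far this can be improved. For $\mu=\delta=\sigma$, the largest attainable exponents are the following (Corollary 4.1).

| | constant may depend on the problem | constant uniform under the bounds (6) below |
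|---|---|---|
| all methods | $\theta$ | $\min\{\theta,1/2\}$ |
| filter methods | $\min\{\theta,1/2\}$ | $\min\{\theta,1/3\}$ |

Thus the exponents $p/(p+1)$ and $q/(q+1)$ are forced by the data. For an individual problem, the exponent $1/2$ is a defect of the form (4), which no choice of filter or parameter can remove. In uniform estimates $1/2$ is a barrier for all methods, caused by problems with $\|(I-P)c\|\approx\sqrt\varepsilon$, and filter methods do not reach it.

The first row follows from two-sided estimates in which $\mu,\delta,\sigma$ and the bounds for the residual and for $\|(I-P)c\|$ vary independently (Theorems 3.1, 3.2 and 4.1). When $(I-P)c\ne0$, they cover all $s>0$.

Let us describe the earlier work. For normally solvable operators, Krnić, Obradović and Potapov [5] attained on a half-space the same order as in the unconstrained problem. Potapov [7] improved the previously known orders under source conditions, with a priori and a posteriori parameter choice. We know [7] only through its abstract, and therefore claim no priority for upper estimates with problem-dependent constants. General convex constraints are treated in [4] and [6], and the unconstrained theory with perturbed operators is in [8]. Comparing two problems with close data is the classical way to obtain lower bounds [1], and our category argument follows the principle of condensation of singularities. To our knowledge, the lower bounds caused by the constraint, the matching uniform estimates and the two barriers for filter methods are new.

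## 2. Preliminaries

We use the notation

$$y=f-Au_\infty\in Ker\,A^*,\qquad k=(I-P)c\in Ker\,A,\qquad b=\langle c,u_\infty\rangle-\beta,$$

as well as $b_+=\max\{b,0\}$ and, if $s>1$, $h=T^qw$. A problem satisfying (3) is *of the first kind* if $k\neq0$, and *of the second kind* if $k=0$ and $s>1$. Statements about the second kind always presuppose $s>1$. The following representation is known (cf. [3, Lemma 4.3]).

**Lemma 2.1.** *For problems of the first and of the second kind, respectively,*

$$u_*=u_\infty-\gamma k,\quad \gamma=\frac{b_+}{\|k\|^2};\qquad\qquad u_*=u_\infty-\gamma h,\quad \gamma=\frac{b_+}{\langle c,h\rangle}. \tag{5}$$

**Proof.** If $k\ne0$, the set $u_\infty+Ker\,A$ of unconstrained minimizers meets $U$, and (5) gives the shortest element of the intersection. If $k=0$, then $c=Th$. The element in (5) is feasible and satisfies $Tu_*-A^*f+\gamma c=0$ and $\gamma(\langle c,u_*\rangle-\beta)=0$, so it is a solution. It is orthogonal to $Ker\,A$, and any two solutions differ by an element of $Ker\,A$. □

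The number $\gamma$ is the Lagrange multiplier of the constraint: in the selection of the normal solution for the first kind, and in (1) itself for the second kind.

Fix $L\ge2$, $\rho\in[0,1]$ and $\kappa\in[0,1/2]$, and consider the bounds

$$\|A\|,\ \|v\|,\ \|w\|,\ \|c\|,\ \|c\|^{-1},\ \gamma\ \le L,\qquad \|y\|\le L\rho. \tag{6}$$

Let $\mathcal K_1(\kappa)$ be the class of problems of the first kind satisfying (6) and $\|k\|\ge\kappa$. Let $\mathcal K_2$ be the class of problems of the second kind satisfying (6). Every problem of either kind satisfies (6) with $\rho=1$ and some $L$, and the table refers to $\rho=1$. The Example in Section 3 shows that the bound on $\gamma$ cannot be replaced by a bound on $\|u_*\|$.

For a problem $\pi$, let $\Delta(M,\pi,\nu)$ be the supremum of $\|M(\tilde A,\tilde f,\tilde c,\beta,\nu)-u_*\|$ over the data (2). The minimax error on a class is

$$\Delta(\mathcal K,\nu)=\inf_M\sup_{\pi\in\mathcal K}\Delta(M,\pi,\nu).$$

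It will be expressed through the quantities

$$t=\max\big\{(\mu+\delta)^{\frac1{2p+1}},\,(\rho\mu)^{\frac1{2p+2}}\big\},\qquad D=\varepsilon+t^{2p+2s},$$

$$\Theta_1=t^{2p}+\mu^{\frac{2s}{2s+1}}+\sigma,\qquad \Theta_2=t^{2p}+(\mu+\sigma)^{\frac q{q+1}}.$$

We always assume $\varepsilon\le1$, so that $t\le1$ and $D\le2\Theta_i$. The signs $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive factors depending only on $p,s,L$.

Two problems $\pi,\pi'$ with the same $\beta$ are called *$\nu$-close* if their operators, right-hand sides and normals differ by at most $\mu,\delta,\sigma$. The exact data of $\pi'$ are then admissible for both problems. Hence, for every method,

$$\Delta(M,\pi,\nu)+\Delta(M,\pi',\nu)\ge\|u_*-u_*'\|. \tag{7}$$

Estimates of the following type are standard (cf. [8]). We include a proof because we need a form without logarithmic factors. Let $E_\tau$ be the spectral projector of $\tilde T$ for $[0,\tau^2]$.

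**Lemma 2.2.** *Let $a>0$, $\|A\|\le L$ and $\|\tilde A-A\|\le\mu\le1$. There is $C=C(a,L)$ such that*

$$\|T^ax\|\le C\big(\|\tilde T^ax\|+\mu^{\min\{1,2a\}}\|x\|\big),\quad x\in H, \tag{8}$$

$$\|E_\tau T^a\|\le C\tau^{2a}\quad\text{whenever }\ \mu\le\tau^{2a+1}\le1. \tag{9}$$

**Proof.** We have $T\le2\tilde T+2\mu^2I$. For $a\le1/2$, the Löwner–Heinz inequality gives $T^{2a}\le2(\tilde T^{2a}+\mu^{4a}I)$, which implies (8). For $1/2<a<1$ we use

$$T^a-\tilde T^a=\frac{\sin\pi a}{\pi}\int_0^\infty z^a(T+zI)^{-1}(T-\tilde T)(\tilde T+zI)^{-1}dz .$$

Since $T-\tilde T=A^*(A-\tilde A)+(A-\tilde A)^*\tilde A$, the norm of the integrand is at most $C\mu\min\{z^{a-3/2},z^{a-2}\}$. Thus $\|T^a-\tilde T^a\|\le C\mu$. This also holds for $a=1$. It extends to $a>1$ by writing $T^a=(T^{a/n})^n$ with $n=\lceil a\rceil$, because $a/n\in(1/2,1]$. This proves (8). Applying (8) on the range of $E_\tau$ and taking adjoints gives (9). □

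## 3. Lower bounds for arbitrary methods

We describe problems by *quintuples* $x=(A,v,w,k,y)$ with $Ak=0$ and $A^*y=0$, putting

$$f=AT^pv+y,\qquad c=T^sw+k,\qquad\beta=0.$$

Then $u_\infty=T^pv$, and $k,y$ have their previous meaning. The distance between quintuples is the largest distance between their components. The data depend continuously on the quintuple. By (5), so do $\gamma$ and $u_*$ within each kind.

**Lemma 3.1.** *Let $x$ be a quintuple of the $i$-th kind with $A$ of finite rank and $b>0$, and compute $\Theta_i$ with $\rho=\|y\|$. There is $C_0>0$ such that, for every sufficiently small $\eta>0$ and all $\varepsilon\le\varepsilon_0(\eta)$, one can find two quintuples with the following properties:*

*(i) they are of the $i$-th kind, lie within $2\eta$ of $x$, and have operators of finite rank and residuals of norm at most $\rho$;*

*(ii) their problems are $\nu/2$-close;*

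*(iii) their normal solutions differ by at least $C_0\eta\,\Theta_i$.*

*The constants and thresholds can be kept unchanged when $y$ is multiplied by a number from $[0,1]$.*

**Proof.** Since $b>0$ and $\beta=0$, we have $u_\infty\ne0$, and so $\|f\|\ge\|Au_\infty\|>0$. Choose a unit vector $e\in Ker\,A$ orthogonal to $v,w,k$, and a unit vector $e'\in Ker\,A^*$ orthogonal to $y$. Put

$$A_\tau=A+\tau\langle\cdot,e\rangle e',\qquad T_\tau=A_\tau^*A_\tau=T+\tau^2\langle\cdot,e\rangle e .$$

The quintuple $x_\tau=(A_\tau,v,w,k,y)$ has the same $f,c,u_\infty,u_*$ as $x$. Moreover, $f\perp e'$ and $c,u_\infty,u_*\perp e$.

For each term of $\Theta_i$ we choose $\tau$ and construct a partner $x'$ of $x_\tau$. It then suffices to use the pair belonging to the largest term.

(a) Let $\tau=\delta^{1/(2p+1)}$, and replace $v$ by $v+\eta e$. Among the data only $f$ changes, by $\eta\delta e'$. The number $b$ is unchanged, so both $u_\infty$ and $u_*$ change by $\eta\tau^{2p}e$.

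(b) Let $\tau=\mu^{1/(2p+1)}$. The same replacement produces $f'=f+\eta\mu e'$. We transfer this change to the operator. Put $\tan\varphi=\eta\mu/\|f\|$. Let $O$ be the rotation through $\varphi$ in the plane of $f,e'$, extended by the identity, for which $\Omega=\cos\varphi\cdot O$ maps $f'$ to $f$. Then $\|\Omega-I\|\le\sin\varphi$.

The problem with data $(\Omega A_\tau,f,c)$ has the same solutions as the one with data $(A_\tau,f',c)$. Its quintuple is

$$x'=\big(\Omega A_\tau,\ (\cos\varphi)^{-2p}(v+\eta e),\ (\cos\varphi)^{-2s}w,\ k,\ \Omega y\big).$$

Among the data only the operator has changed, by $O(\eta\mu)$. Again $u_\infty$ and $u_*$ change by $\eta\tau^{2p}e$.

(c) Let $\tau=(\rho\mu)^{1/(2p+2)}$. In view of (b), we may assume $\mu\le\tau^{2p+1}$. Put $\sin\varphi=\eta\mu/\tau\le\eta\tau^{2p}$ and $e''=\cos\varphi\,e'+\sin\varphi\,y/\rho$. Then $\langle y,e''\rangle=\eta\tau^{2p+1}$, so

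$$x'=\big(A+\tau\langle\cdot,e\rangle e'',\ v+\eta e,\ w,\ k,\ y-\eta\tau^{2p+1}e''\big)$$

is a quintuple with the same $T_\tau,f,c$. The operator changes by at most $2\eta\mu$, while $u_\infty$ and $u_*$ change by $\eta\tau^{2p}e$.

The largest of the three values of $\tau$ in (a)–(c) lies between $t/2$ and $t$. This accounts for the term $t^{2p}$.

(d) Let $k\ne0$ and $\tau=\mu^{1/(2s+1)}$. We turn the null-space of the operator. Put $\sin\varphi=\eta\tau^{2s}/\|k\|$ and $z=\cos\varphi\,e+\sin\varphi\,k/\|k\|$. Then

$$x'=\big(A+\tau\langle\cdot,z\rangle e',\ v-\langle v,z\rangle z,\ w+(\eta-\langle w,z\rangle)z,\ k-\eta\tau^{2s}z,\ y\big)$$

is a quintuple with the same $f,c,u_\infty,b$. The operator changes by at most $2\eta\mu/\|k\|$. Since $\|k'\|=\|k\|\cos\varphi$, formula (5) gives

$$\langle u_*',e\rangle=\frac{\gamma\eta\tau^{2s}}{\cos\varphi}\ge\gamma\eta\,\mu^{\frac{2s}{2s+1}}.$$

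(e) Let $k\neq0$ and $\tau=0$, and replace $k$ by $k+\eta\sigma e$. Only $c$ changes, by $\eta\sigma e$, and $|\langle u_*',e\rangle|\ge\gamma\eta\sigma/2$ for small $\varepsilon$.

(f) Let $k=0$ and $\tau=\sigma^{1/(2s)}$, and replace $w$ by $w+\eta e$. Then $c'=c+\eta\sigma e$ and $h'=h+\eta\tau^{2q}e$, while $b$ is unchanged. By (5), for small $\varepsilon$,

$$|\langle u_*',e\rangle|\ge\tfrac12\gamma\eta\tau^{2q}=\tfrac12\gamma\eta\,\sigma^{\frac q{q+1}}.$$

(g) Let $k=0$ and $\tau=\mu^{1/(2s)}$. The replacement in (f) gives $c'=c+\eta\mu e$ and a normal solution $u'$ with $|\langle u',e\rangle|\ge\gamma\eta\tau^{2q}/2$. As in (b), choose $\Omega=\cos\varphi\cdot O$, now in $H$, with $\Omega c'=c$ and $\|\Omega-I\|\le\eta\mu/\|c\|$. The problem with data $(A_\tau\Omega^*,f,c)$ has the quintuple

$$x'=\big(A_\tau\Omega^*,\ (\cos\varphi)^{-2p-1}Ov,\ (\cos\varphi)^{1-2s}O(w+\eta e),\ 0,\ y\big).$$

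Its normal solution is $(\Omega^*)^{-1}u'=u'+O(\eta\mu)$. Since $\mu=\tau^{2q+2}$, this differs from $u_*$ by at least $\gamma\eta\,\mu^{q/(q+1)}/4$ for small $\varepsilon$.

In every case $x_\tau$ and $x'$ lie within $\eta+o(1)$ of $x$ as $\varepsilon\to0$. Their data differ componentwise by at most $C\eta\nu$, and we take $C\eta\le1/2$. None of the estimates deteriorates when $y$ is shortened. □

**Theorem 3.1.** *For $\varepsilon\le\varepsilon_0(p,s,L)$, all $\rho\in[0,1]$ and all $\kappa\in[0,1/2]$,*

$$\Delta(\mathcal K_1(\kappa),\nu)\gtrsim\Theta_1+\frac D{\kappa+\sqrt D},\qquad\qquad \Delta(\mathcal K_2,\nu)\gtrsim\Theta_2 .$$

**Proof.** Take orthonormal pairs $e_0,e_1\in H$ and $e_0',e_1'\in F$. Put

$$A=\langle\cdot,e_1\rangle e_1',\qquad v=w=e_1,\qquad y=\rho e_0',$$

with $k=e_0$ for the first class and $k=0$ for the second. Here $b=\gamma=1$. For a small fixed $\eta$, the pairs of Lemma 3.1 belong to the corresponding class. By (7), we obtain the lower bounds $\Theta_1$ and $\Theta_2$.

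It remains to obtain the term $D/m$, where $m=\kappa+\sqrt D$. We may assume $m\le1$. We construct two $\nu$-close problems with $\beta=1$ and $k=me_0$ such that

$$b=0\ \text{ for the first},\qquad D\lesssim b'\le D\ \text{ for the second}. \tag{10}$$

There are two cases.

(I) Suppose $\varepsilon\ge t^{2p+2s}$. The first problem has the operator $A$ above, $f=e_1'$ and $c=e_1+me_0$. According as $\mu$, $\delta$ or $\sigma$ is the largest level, the second is obtained by replacing $A$ by $A/(1+\mu)$, or $f$ by $(1+\delta)f$, or $c$ by $c+\sigma e_1$. Then $b'=\max\{\mu,\delta,\sigma\}$.

(II) Suppose $\varepsilon<t^{2p+2s}$. Apply to the above quintuple with $k=e_0$ that one of the constructions (a)–(c) which has the largest $\tau$. Keep the two operators and right-hand sides, and give both problems the normal

$$c=e_1+\tau^{2s}e+me_0.$$

For both operators, $T$ equals $T_\tau$ up to a factor tending to one, so (3) holds with $\|w\|\to\sqrt2$. The unconstrained solutions are $e_1$ and $e_1+\eta\tau^{2p}e$. Hence $b=0$ and $b'=\eta\tau^{2p+2s}$.

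In both cases (10) holds, and the multipliers are $0$ and $b'/m^2\le1$. Both problems therefore belong to $\mathcal K_1(\kappa)$ for small $\varepsilon$. By (5), the $e_0$-coordinates of their normal solutions differ by $b'/m\gtrsim D/m$. Now apply (7). □

**Example.** In the notation of this proof, let

$$A=\langle\cdot,e_1\rangle e_1',\qquad c=e_1+me_0,\qquad\beta=1,\qquad 0<m\le1.$$

The right-hand sides $e_1'$ and $(1+\delta)e_1'$ give the normal solutions $e_1$ and $(1+\delta)e_1-(\delta/m)e_0$. For $m=\sqrt\delta$ the multipliers are at most one. So the uniform barrier $1/2$ is already present for one exactly known operator of rank one, and the exponent of [3, Theorem 4.2] for normally solvable operators cannot be increased uniformly under (6). For $m=\delta$ the solutions are bounded and at distance at least one. Hence a bound on $\|u_*\|$ in place of the bound on $\gamma$ allows no uniform convergence at all.

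The unfavourable problems in Theorem 3.1 depend on $\nu$. The next theorem shows that $\Theta_1$ and $\Theta_2$ remain lower bounds when the problem is fixed first.

**Theorem 3.2.** *Let $i\in\{1,2\}$ and $\rho\in\{0,1\}$. Let $X$ be the space of quintuples of the $i$-th kind with compact $A$, with $b>0$, and with $y=0$ if $\rho=0$. Let $\nu_n\to0$ and $0<\omega_n\to0$. For every method $M$, the relation*

$$\Delta(M,x,\nu_n)=O\big(\omega_n\Theta_i(\nu_n)\big) \tag{11}$$

*holds only on a set of the first category in $X$. In particular, it fails for some $x\in X$.*

**Proof.** The space $X$ is a nonempty relatively open subset of a closed subset of a Banach space, so it is a Baire space. Every $x$ satisfying (11) belongs to one of the sets

$$X_j=\{x\in X:\ \Delta(M,x,\nu_n)\le j\omega_n\Theta_i(\nu_n)\text{ for all }n\ge j\}.$$

Suppose that some $X_j$ is dense in a nonempty open set $V\subseteq X$. Truncating the singular value expansion of $A$ preserves the relations $Ak=0$ and $A^*y=0$. Therefore $V$ contains a quintuple $x$ with an operator of finite rank. If $\rho=1$, a small change of $y$ makes $y\ne0$. Computing $\Theta_i$ with $\|y\|$ in place of $\rho$ then changes it only by a bounded factor.

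By Lemma 3.1, there is $C_1>0$ such that, for all large $n$, the set $V$ contains two $\nu_n/2$-close problems whose normal solutions differ by at least $2C_1\Theta_i(\nu_n)$. By density and continuity, $X_j$ contains two $\nu_n$-close problems whose normal solutions differ by at least $C_1\Theta_i(\nu_n)$. Now (7) gives $C_1\le2j\omega_n$, which is false for large $n$. So every $X_j$ is nowhere dense. □

## 4. Methods of stabilization

### 4.1. An algorithm of optimal order.

We approximate the ingredients of (5) with three different spectral cut-offs. Let $S_\tau$ be the inverse of $\tilde T$ on the range of $I-E_\tau$, extended by zero. Put

$$t_1=\mu^{\frac1{2s+1}},\qquad t_2=(\mu+\sigma)^{\frac1{2s}},\qquad N=D+t_1^{4s},$$

$$\hat u=S_t\tilde A^*\tilde f,\qquad \hat b=\langle\tilde c,\hat u\rangle-\beta,\qquad \hat k=E_{t_1}\tilde c,\qquad \hat h=S_{t_2}\tilde c .$$

The method $M_0$ returns the element

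$$\hat u-\frac{\hat b_+}{\langle\tilde c,\hat h\rangle}\,\hat h\qquad\text{if }s>1\text{ and }\|\hat k\|^2\le\mu+\sigma, \tag{12}$$

$$\hat u-\frac{\hat b_+}{\|\hat k\|^2+N}\,\hat k\qquad\text{otherwise}. \tag{13}$$

If $\hat h=0$, the second term in (12) is omitted. The method uses $p,s,\rho$, but it does not use $L$, $\kappa$ or the kind of the problem.

**Lemma 4.1.** *Under (2), (3) and (6),*

$$\|\hat u-u_\infty\|\lesssim t^{2p},\qquad |\hat b-b|\lesssim D+\|k\|t^{2p},\qquad \|\hat k-k\|\lesssim\sigma+t_1^{2s}.$$

**Proof.** Write $\tilde f=\tilde Au_\infty+y+\xi$. Then

$$\|\xi\|\lesssim\mu+\delta\le t^{2p+1},\qquad \|\tilde A^*y\|\lesssim\rho\mu\le t^{2p+2},$$

$$d:=\hat u-u_\infty=-E_tT^pv+S_t\tilde A^*\xi+S_t\tilde A^*y .$$

Using (9), $\|S_t\tilde A^*\|\le t^{-1}$ and $\|S_t\|\le t^{-2}$, we get $\|d\|\lesssim t^{2p}$. The same representation gives

$$\|\tilde T^sd\|\lesssim t^{2p+2s}+(1+t^{2s-1})(\mu+\delta)+(1+t^{2s-2})\rho\mu\lesssim D .$$

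Since $\mu\le t$, we have $\mu^{\min\{1,2s\}}t^{2p}\le D$. So (8) yields $\|T^sd\|\lesssim D$. The second estimate now follows from

$$\hat b-b=\langle\tilde c-c,\hat u\rangle+\langle w,T^sd\rangle+\langle k,d\rangle .$$

Finally,

$$\hat k-k=E_{t_1}(\tilde c-c)+E_{t_1}T^sw-(I-E_{t_1})k .$$

The middle term is estimated by (9). The norm of the last one is at most $\|\tilde Ak\|/t_1\le\mu\|k\|/t_1=t_1^{2s}\|k\|$. □

**Theorem 4.1.** *For $\varepsilon\le\varepsilon_0(p,s,L)$,*

$$\Delta(M_0,\pi,\nu)\lesssim\Theta_1+\frac D{\kappa+\sqrt D}\quad\text{on }\mathcal K_1(\kappa),\qquad\qquad \Delta(M_0,\pi,\nu)\lesssim\Theta_2\quad\text{on }\mathcal K_2 .$$

*Hence both bounds of Theorem 3.1 are exact up to constant factors. For each fixed problem of the $i$-th kind (with $y=0$ if $\rho=0$), the error of $M_0$ is $O(\Theta_i)$.*

**Proof.** For $s>1$, Lemma 4.1 gives $\|\hat k-k\|\lesssim(\mu+\sigma)^{2/3}$. Thus, for small $\varepsilon$,

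$$\|\hat k-k\|\le\sqrt{\mu+\sigma}. \tag{14}$$

In particular, problems of the second kind are always treated by (12). We consider the two formulas separately.

(I) Suppose that (13) is used. Then the problem is of the first kind. Put $Q=\|k\|+\sqrt N$ and $\hat\gamma=\hat b_+/(\|\hat k\|^2+N)$. Since $\|\hat k-k\|\lesssim\sqrt N$, we have $\|\hat k\|^2+N\asymp Q^2$. From $b_+=\gamma\|k\|^2$ and Lemma 4.1,

$$|\hat\gamma-\gamma|=\frac{\big|\hat b_+-b_++\gamma(\|k\|^2-\|\hat k\|^2-N)\big|}{\|\hat k\|^2+N}\lesssim\frac{Q\Theta_1+N}{Q^2}.$$

Consequently the error is at most

$$\|\hat u-u_\infty\|+|\hat\gamma-\gamma|\,\|\hat k\|+\gamma\|\hat k-k\|\lesssim\Theta_1+\frac NQ\le\Theta_1+t_1^{2s}+\frac D{\kappa+\sqrt D}.$$

Since $t_1^{2s}\le\Theta_1$, this is the required estimate.

(II) Suppose that (12) is used. By (14), $\|k\|\le2\sqrt{\mu+\sigma}=2t_2^s$. Since $c=Th+k$,

$$\hat h-h=-E_{t_2}T^qw+S_{t_2}\big(\tilde c-c+(T-\tilde T)h\big)+S_{t_2}k .$$

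The first two terms are $\lesssim t_2^{2q}$, by (9) and the equality $\mu+\sigma=t_2^{2q+2}$. For the third,

$$\|S_{t_2}k\|\le t_2^{-3}\|\tilde Ak\|\le t_2^{-3}\mu\|k\|\le2t_2^{3q}.$$

Hence $\|\hat h-h\|\lesssim(\mu+\sigma)^{q/(q+1)}$. For small $\varepsilon$ we also have

$$\langle c,h\rangle=\langle Th,h\rangle\ge L^{-2}\|Pc\|^2\gtrsim1,$$

and therefore $\langle\tilde c,\hat h\rangle\gtrsim1$.

If the problem is of the second kind, then $b_+\lesssim1$ and $|\hat b_+-b_+|\lesssim D\lesssim\Theta_2$. Comparing (12) with (5), we obtain an error $\lesssim\Theta_2$.

If it is of the first kind, then $\gamma\|k\|\lesssim\sqrt D$ and $b_+\lesssim D$, so $\hat b_+\lesssim D+t^{2p}$. The error is thus $\lesssim t^{2p}+\sqrt D$. Here $\kappa\le\|k\|\le2\sqrt D$, which gives $\sqrt D\le3D/(\kappa+\sqrt D)$.

The last assertion follows by choosing $L$, and $\kappa>0$ for the first kind, according to the given problem and using $D\le2\Theta_1$. □

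Let us note two consequences. For a fixed problem of the first kind with $s=q+1$, the term $(\mu+\sigma)^{q/(q+1)}$ is replaced by the smaller term $\sigma+\mu^{(2q+2)/(2q+3)}$. Further, for $\rho=1$, $\mu=\delta=\sigma$ and arbitrary $s>0$, the minimax exponent on $\mathcal K_1(0)$ is

$$\min\Big\{\frac p{p+1},\ \frac{2s}{2s+1},\ \frac{p+s}{2p+2},\ \frac12\Big\}. \tag{15}$$

For instance, $p=1$ and $s=1/2$ give the uniform exponent $3/8$, whereas the best exponent for individual problems of the first kind is $1/2$.

### 4.2. Rate of convergence of filter methods.

The obstruction for filter methods is four-dimensional. We identify $\mathbb R^4$ with subspaces of $H$ and $F$, and extend matrices by zero.

**Theorem 4.2.** *Let $0<m\le1$ and*

$$A=\mathrm{diag}(1,1,0,0),\qquad f=(1,0,0,1),\qquad c=(0,1,m,0),\qquad\beta=-m^2 .$$

*This problem belongs to $\mathcal K_1(0)$, with $\rho=1$, for all $p,s$. If $\tilde A=\mathrm{diag}(1,1,\mu,\mu)$, $\tilde f=f$ and $\tilde c=c$, then every element $u$ of the form (4) satisfies*

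$$\|u-u_*\|\ge\tfrac12\min\big\{m,\sqrt{\mu/m}\big\}.$$

**Proof.** Here $u_\infty=v=(1,0,0,0)$, $w=(0,1,0,0)$, $\gamma=1$ and $u_*=(1,0,-m,0)$. By (4),

$$u=\big(g(1),\,-\lambda g(1),\,-\lambda m\,g(\mu^2),\,\mu\,g(\mu^2)\big).$$

So, whatever $g$ and $\lambda$ are, the coordinates of $u$ satisfy

$$m\,u_2u_4=\mu\,u_1u_3 .$$

Suppose $\|u-u_*\|<m/2$. Then $|u_1|\ge1/2$ and $|u_3|\ge m/2$. In particular $\lambda\ne0$, and the second equality in (4) gives $u_2=-m(u_3+m)$. Therefore

$$\frac{\mu m}4\le\mu|u_1u_3|=m^2|u_3+m|\,|u_4|\le\frac{m^2}2\|u-u_*\|^2 .$$

Thus $\|u-u_*\|^2\ge\mu/(2m)$. □

Taking $m=1$, we obtain one fixed problem on which every filter method has error at least $\mu^{1/2}/2$. Taking $m=\mu^{1/3}$, we see that its worst error on $\mathcal K_1(0)$ is at least $\mu^{1/3}/2$.

Both barriers are attained by Tikhonov's method. Let $u_\alpha$ minimize $\|\tilde Au-\tilde f\|^2+\alpha\|u\|^2$ subject to $\langle\tilde c,u\rangle\le\beta$. This element has the form (4) with $g(\tilde T)=W^{-1}$, where $W=\tilde T+\alpha I$. Part (i) below is the estimate of [3], included for completeness. Part (ii) uses a projected source representation in the manner of [6].

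**Theorem 4.3.** *Let $s=q+1>1$ and $\alpha=\varepsilon^{1/(r+1)}$.*

*(i) If $r=\min\{p,q,1\}$, then $\|u_\alpha-u_*\|=O(\varepsilon^{\min\{\theta,1/2\}})$ for each problem satisfying (3).*

*(ii) If $r=\min\{p,q,1/2\}$ and $\varepsilon\le\varepsilon_0(p,s,L)$, then $\|u_\alpha-u_*\|\lesssim\varepsilon^{\min\{\theta,1/3\}}$ on $\mathcal K_1(0)\cup\mathcal K_2$.*

**Proof.** In both parts $\varepsilon/\alpha=\alpha^r$, and this is the asserted order.

(i) Put $u^0=W^{-1}\tilde A^*\tilde f$, and let $z$ be any positive multiple of $W^{-1}\tilde c$. Then

$$u_\alpha=u^0-\frac{(\langle\tilde c,u^0\rangle-\beta)_+}{\langle\tilde c,z\rangle}\,z .$$

We have $\|\alpha W^{-1}-\alpha(T+\alpha I)^{-1}\|=O(\varepsilon/\alpha)$ and $\|\alpha(T+\alpha I)^{-1}T^r\|\le\alpha^r$. Together with $\tilde A^*\tilde f=\tilde Tu_\infty+O(\varepsilon)$, these give

$$u^0=u_\infty+O(\alpha^r),\qquad \alpha W^{-1}\tilde c=k+O(\alpha^r).$$

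If $k=0$, then $\tilde c=\tilde Th+O(\varepsilon)$, and in the same way $W^{-1}\tilde c=h+O(\alpha^r)$. It remains to compare with (5).

(ii) Put $(\gamma_1,\gamma_2)=(\gamma,0)$ for the first kind and $(\gamma_1,\gamma_2)=(0,\gamma)$ for the second. By (5) and (6),

$$u_*+\gamma_1c=T^rz\quad\text{with }\|z\|\lesssim1,\qquad\qquad Tu_*-A^*f+\gamma_2c=0 .$$

Let $\ell=\alpha\gamma_1+\gamma_2$ and $\bar u=u_*+\langle c-\tilde c,u_*\rangle\tilde c/\|\tilde c\|^2$. Then $\|\bar u-u_*\|\lesssim\sigma$ and $\langle\tilde c,\bar u\rangle=\langle c,u_*\rangle\le\beta$, with equality if $\ell>0$. Moreover,

$$\|W\bar u-\tilde A^*\tilde f+\ell\tilde c-\alpha T^rz\|\lesssim\varepsilon .$$

For $d=u_\alpha-\bar u$, optimality and feasibility of $u_\alpha$ give $\langle Wu_\alpha-\tilde A^*\tilde f,d\rangle\le0$ and $\ell\langle\tilde c,d\rangle\le0$. Hence

$$\|W^{1/2}d\|^2\lesssim\alpha\|T^rd\|+\varepsilon\|d\| .$$

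Since $\mu^2\le\alpha$, we have $T\le2W$. The Löwner–Heinz inequality then yields $T^{2r}\le2W^{2r}\le2\alpha^{2r-1}W$. Using also $\|d\|\le\alpha^{-1/2}\|W^{1/2}d\|$, we get

$$\|W^{1/2}d\|\lesssim\alpha^{r+1/2}+\varepsilon\alpha^{-1/2}.$$

Thus $\|d\|\lesssim\alpha^r$. □

**Corollary 4.1.** *Let $s=q+1>1$, $\rho=1$ and $\mu=\delta=\sigma$.*

*(i) The largest $a$ for which some method has error $O(\varepsilon^a)$ on each problem satisfying (3) is $\theta$. For filter methods it is $\min\{\theta,1/2\}$.*

*(ii) The largest $a$ for which some method has error $O(\varepsilon^a)$ uniformly on $\mathcal K_1(0)\cup\mathcal K_2$ is $\min\{\theta,1/2\}$. For filter methods it is $\min\{\theta,1/3\}$.*

**Proof.** Under these assumptions $D\asymp\varepsilon$ and $\Theta_1\lesssim\Theta_2\asymp\varepsilon^\theta$. For arbitrary methods, (i) follows from Theorems 3.2 and 4.1, and (ii) from Theorems 3.1 and 4.1. For filter methods, combine these lower bounds with Theorems 4.2 and 4.3. □

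Finally, note that our upper estimates use a priori knowledge of the degrees in (3), as does the estimate in [3]. The lower bounds apply to every rule for choosing the parameters, including a posteriori rules.

## References

[1] *V.K. Ivanov, V.V. Vasin, V.P. Tanana*, Theory of linear ill-posed problems and its applications. Utrecht: VSP, 2002.

[2] *M. Jaćimović, I. Krnić*, On some classes of regularization methods for minimization problem of quadratic functional on a halfspace // Hokkaido Mathematical Journal, V. 28, 57–69, 1999.

[3] *M. Jaćimović, I. Krnić, O. Obradović*, Wellposedness and regularization of minimizing sequences in quadratic programming problems in Hilbert space.

[4] *M. Jaćimović, I. Krnić, O. Obradović*, On the convergence of a class of the regularization methods for ill-posed quadratic minimization problems with constraint // Publications de l'Institut Mathématique, V. 97(111), 89–102, 2015.

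[5] *I. Krnić, O. Obradović, M.M. Potapov*, On the accuracy of regularized solutions to quadratic minimization problems on a half-space, in case of a normally solvable operator // Yugoslav Journal of Operations Research, V. 14, 19–26, 2004.

[6] *A. Neubauer*, Tikhonov-regularization of ill-posed linear operator equations on closed convex sets // J. Approx. Theory, V. 53, 304–320, 1988.

[7] *M.M. Potapov*, On an estimated accuracy of regularization methods in quadratic minimization problems on a half-space (Russian) // Zh. Vychisl. Mat. Mat. Fiz., V. 44, No. 2, 255–264, 2004.

[8] *G.M. Vainikko, A.Yu. Veretennikov*, Iterative procedures in ill-posed problems (Russian). Moscow: Nauka, 1986.
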